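# Sharp Bounds in the Minimax Estimation Problem for Periodically Correlated Processes of Finite Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate $A\zeta=\int_0^\infty a(t)\zeta(t)\,dt$ from the past of a complex periodically correlated process with bounded mean energy per period. We determine how far the least favorable error falls when the pieces of the process on successive periods lie in an unknown subspace of dimension at most $r$. For functionals extending over $n\ge r$ periods, the greatest reduction factor lies between $h_n/h_r$ and $h_n/h_r+1+4/h_r$, where $h_n=1+\frac12+\dots+\frac1n$. If $r=\lfloor n^\beta\rfloor$, where $0<\beta<1$ and $1/\beta$ is not an integer, the factor tends to the integer $\lceil1/\beta\rceil$. Its limit for $r/n\to\alpha\in(0,1)$ is also found. For an infinite horizon, under two summability conditions, we prove an additive bound with the best constant for every $r$. For strictly periodically stationary processes, the same quantities measure the minimax advantage of nonlinear over linear estimates.

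**Keywords:** periodically correlated process, minimax estimate, principal components, Hankel operator, nonlinear prediction.

## 1. Introduction

Classical prediction theory takes the spectrum of a stationary process as given. Grenander [1] let an opponent choose it subject to a variance bound, and expressed the value of the game through an eigenvalue. Periodically correlated processes go back to Gladyshev [2]. Dubovets'ka and Moklyachuk [3] extended Grenander's solution to them by cutting the process into periods. With energy $P$ per period, the minimax error is $P\nu^2$, where $\nu$ is the norm of a block Hankel operator. For a functional extending over $n$ periods, a moving average of order $n-1$ is least favorable. Later papers treat noise [4], missing observations [5] and periodically correlated increments [6], again by linear estimates and saddle points.

The least favorable process of [3] may use $n$ linearly independent shapes within a period. Practical models use few. A pulse amplitude modulated signal with nonoverlapping pulses has one, and forecasts of functional time series commonly retain a few principal components [7]. We ask how far the bound $P\nu^2$ can be lowered if the process has at most $r$ shapes, which are not known in advance.

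Theorem 1 identifies the reduced error. It also shows that no single linear estimate benefits from the restriction, whereas nonlinear estimates obtain the full benefit under strict periodic stationarity. Theorems 2–4 describe the greatest reduction factor for a finite horizon, and Theorem 5 treats an infinite horizon.

For $r=1$ the problem amounts, up to constants, to comparing the strong and weak vector-valued BMOA norms. These are known to be inequivalent [8], and we do not claim the order $\log n$ in this case as new. We know of no earlier determination of the dependence on $r$ or of the sharp constants. The averaging over rotations in Lemma 1 is a standard device. Lemma 3 is a version of Carleman's inequality [9] for higher singular values. Its proof adapts Hurwitz's proof of the isoperimetric inequality [10]; Hersch, Payne and Schiffer [11] used arc length similarly for Steklov eigenvalues.

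## 2. Periodically correlated processes of finite rank and associated operators

**Definition 1** [2]. A complex, centered, mean square continuous process $\zeta(t)$, $t\in\mathbb R$, is *periodically correlated* (PC) with period $T$ if $E\zeta(t)\overline{\zeta(u)}$ is unchanged when $T$ is added to both arguments.

Put $\mathcal H=L_2([0,T))$. For a measurable version of $\zeta$, the functions $\zeta_j(u)=\zeta(u+jT)$ form a wide-sense stationary sequence in $\mathcal H$. With $a_j(u)=\overline{a(u+jT)}$ we have
$$A\zeta=\sum_{j\ge0}\langle\zeta_j,a_j\rangle .$$
As in [3], we assume throughout that
$$\sum_{j\ge0}\|a_j\|<\infty,\qquad \sum_{j\ge0}(j+1)\|a_j\|^2<\infty. \tag{1}$$

Let $\mathbf Y$ be the class of PC processes with $E\|\zeta_0\|^2\le P$. This is the constraint used in the proofs of [3], although the class is introduced there by the stronger condition $E|\zeta(t)|^2\le P/T$. The remark ending Section 3 shows that our examples also work under that condition.

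**Definition 2.** A PC process has *rank at most* $r$ if all $\zeta_j$ lie almost surely in one nonrandom subspace of $\mathcal H$ of dimension at most $r$. The subspace may depend on the process. We write $\mathbf Y_r$ for the class of such processes in $\mathbf Y$, and $\mathbf S_r\subset\mathbf Y_r$ for those whose sequence $(\zeta_j)$ is strictly stationary.

Sequences in $\ell_2$ are indexed from zero, $\delta_j$ are the unit vectors, and $*$ denotes convolution. Define $\Gamma=\Gamma_a:\ell_2\to\ell_2(\mathcal H)$ by
$$(\Gamma x)_p=\sum_{l\ge0}x_la_{p+l}.$$
Up to complex conjugation, $Q=\Gamma\Gamma^*$ is the operator of [3], and $\operatorname{Tr}Q=\sum_j(j+1)\|a_j\|^2$. Let $\Pi_V$ be the orthogonal projection onto $V\subset\mathcal H$, and set
$$\nu=\|\Gamma_a\|,\qquad \mu_r=\sup_{\dim V\le r}\|\Gamma_{\Pi_Va}\|.$$

Let $B$ be a Hilbert–Schmidt operator with singular values $s_1(B)\ge s_2(B)\ge\cdots$ and Hilbert–Schmidt norm $\|B\|_2$. Ky Fan's maximum principle states that
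$$\sigma_r(B):=\sum_{k=1}^rs_k^2(B)=\max_{y_1,\dots,y_r}\sum_{k=1}^r\|By_k\|^2=\max_{\dim V\le r}\operatorname{Tr}(\Pi_VBB^*), \tag{2}$$
where the $y_k$ are orthonormal. For $x\in\ell_2$ define $B_x:\ell_2\to\mathcal H$ by
$$B_xy=\sum_py_p(\Gamma x)_p=\sum_j(x*y)_j\,a_j .$$
Since $\|\Pi_VB_x\|_2=\|\Gamma_{\Pi_Va}x\|$, we obtain
$$\nu^2=\sup_{\|x\|=1}\|B_x\|_2^2,\qquad \mu_r^2=\sup_{\|x\|=1}\sigma_r(B_x). \tag{3}$$

A functional has *horizon* $n$ if $a_j=0$ for $j\ge n$. It is then the functional $A_N$ of [3] with $N=n-1$. It is *diagonal*, with weights $w_0,\dots,w_{n-1}\ge0$, if $a_j=\sqrt{w_j}\,e_j$, where $e_j(u)=T^{-1/2}e^{-2\pi iju/T}$. In this case
$$\|\Gamma x\|^2=\sum_l|x_l|^2\sum_{j\ge l}w_j, \tag{4}$$
and therefore
$$\nu^2(w)=\sum_jw_j,\qquad \mu_r^2(w)=\sup\sum_jw_j\sum_{k=1}^r|(x*y_k)_j|^2. \tag{5}$$
The supremum is over unit vectors $x$ and orthonormal systems $y_1,\dots,y_r$ in $\ell_2$.

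**Lemma 1.** *For every functional of horizon $n$ there is a diagonal functional of horizon $n$ with the same $\nu$ and no greater $\mu_r$.*

*Proof.* Choose a unit vector $x$, supported in $[0,n)$, with $\|\Gamma x\|=\nu$. Put $b=\Gamma x$ and $w_j=\|b_j\|^2$. Then $w_j=0$ for $j\ge n$, and $\sum_j w_j=\nu^2$.

Write $z^\theta=(e^{il\theta}z_l)_l$. For a unit vector $z$ and orthonormal $y_k$, the vectors $y_k^\theta$ are orthonormal. By (2) and (3),
$$\sum_{k=1}^r\Big\|\sum_je^{ij\theta}(z*y_k)_jb_j\Big\|^2=\sum_{k=1}^r\|B_{x*z^\theta}\,y_k^\theta\|^2\le\mu_r^2\|x*z^\theta\|^2 .$$
Averaging over $\theta\in[0,2\pi)$ turns the left side into $\sum_jw_j\sum_k|(z*y_k)_j|^2$ and the right side into $\mu_r^2$. Now use (5). ∎

**Lemma 2.** *Let $f$ be a unit vector and $(\varphi_k)$ an orthonormal system of at most $r$ functions in $L_2(0,\infty)$. Put*
$$\rho(t)=\sum_k\Big|\int_0^tf(t-u)\varphi_k(u)\,du\Big|^2 .$$
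*Then, for all weights $w$ and all $s>0$,*
$$\sum_jw_j\,\rho\big(s(j+1)\big)\le\mu_r^2(w).$$

*Proof.* Applying the unitary dilation $g\mapsto\sqrt s\,g(s\,\cdot)$ to all the functions replaces $\rho(t)$ by $\rho(st)$. We may thus take $s=1$. Extend $f$ by zero to the negative axis and define
$$C\varphi=\sum_j\sqrt{w_j}\,(f*\varphi)(j+1)\,e_j,\qquad x(u)=\big(f(l+u)\big)_{l\ge0},\quad 0<u<1 .$$
The $(j,j')$ entry of $CC^*$ is
$$\sqrt{w_jw_{j'}}\int_0^1\sum_{p\ge0}f(j-p+u)\overline{f(j'-p+u)}\,du .$$
Hence $CC^*=\int_0^1B_{x(u)}B_{x(u)}^*\,du$, where $B$ refers to the diagonal functional. By (2) and (3),
$$\sum_k\|C\varphi_k\|^2\le\sigma_r(C)\le\int_0^1\sigma_r(B_{x(u)})\,du\le\mu_r^2(w)\int_0^1\|x(u)\|^2du=\mu_r^2(w).\qquad ∎$$

**Lemma 3.** *For $x\in\ell_2$ define $M_x:\ell_2\to\ell_2$ by $(M_xy)_j=(j+1)^{-1/2}(x*y)_j$. Then*
$$s_k^2(M_x)\le\|x\|^2/k,\qquad k=1,2,\dots$$

*Proof.* Identify $\ell_2$ with the Hardy space $H^2$ of the disc. The Cauchy–Schwarz inequality gives $\|M_x\|\le\|x\|$. Since $M_x$ is linear in $x$, its singular values, defined by the min–max principle, are continuous in $x$. We may therefore assume that $x$ is a polynomial of norm one with no zeros on the unit circle. Then
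$$\tau(\theta)=\int_0^\theta|x(e^{it})|^2dt$$
is a diffeomorphism of $\mathbb R/2\pi\mathbb Z$.

For $y\in H^2$ let $F(z)=\int_0^zx(v)y(v)\,dv$. On the circle, $F$ is absolutely continuous with square integrable derivative. Expand it in the new parameter:
$$F(e^{i\theta})=\sum_{l\in\mathbb Z}F_l\,e^{il\tau(\theta)} .$$
Computing $\frac1{2\pi i}\oint\overline F\,dF$ first in $\theta$ and then in $\tau$ gives
$$\|M_xy\|^2=\sum_l l\,|F_l|^2 .$$
Since $|dF/d\tau|=|y|/|x|$ and $d\tau=|x|^2d\theta$, Parseval's identity gives
$$\|y\|^2=\sum_l l^2|F_l|^2 .$$
The conditions $F_1=\dots=F_{k-1}=0$ define a closed subspace of codimension at most $k-1$. On this subspace,
$$\|M_xy\|^2\le\sum_{l\ge k}l|F_l|^2\le\|y\|^2/k.\qquad ∎$$

## 3. Minimax estimation of linear functionals under a rank constraint

Let $\Lambda$ consist of the linear estimates $\hat A\zeta=\sum_{j<0}\langle\zeta_j,c_j\rangle$ with $\sum_j\|c_j\|<\infty$. Let $\mathcal M$ consist of all Borel functions of $(\zeta_j)_{j<0}$. Write $\Delta(\zeta,\hat A)=E|A\zeta-\hat A\zeta|^2$.

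**Theorem 1.** *Under conditions (1), for every $r\ge1$,*
$$\inf_{\hat A\in\Lambda}\sup_{\zeta\in\mathbf Y_r}\Delta(\zeta,\hat A)=\inf_{\hat A\in\Lambda}\sup_{\zeta\in\mathbf S_r}\Delta(\zeta,\hat A)=P\nu^2, \tag{6}$$
$$\sup_{\zeta\in\mathbf Y_r}\inf_{\hat A\in\Lambda}\Delta(\zeta,\hat A)=\inf_{\hat A\in\mathcal M}\sup_{\zeta\in\mathbf S_r}\Delta(\zeta,\hat A)=P\mu_r^2. \tag{7}$$

*Proof: Upper bounds.* For a linear estimate with coefficients $c$, put
$$\Phi_c(\lambda)=\sum_{j\ge0}a_je^{-ij\lambda}-\sum_{j<0}c_je^{-ij\lambda}.$$
If a stationary sequence, centered or not, takes its values in $V$, its spectral representation gives
$$\Delta(\zeta,\hat A)\le\max_\lambda\|\Pi_V\Phi_c(\lambda)\|^2\,E\|\zeta_0\|^2. \tag{8}$$

The Nehari–Page theorem [12] states that $\|\Gamma_a\|$ is the least essential supremum norm of an $\mathcal H$-valued function whose Fourier coefficients with indices $j\ge0$ are $a_j$. The Fejér means of such a function have no greater norm. By (1), their coefficients with $j\ge0$ converge to $a$ in $\ell_1(\mathcal H)$. Applying this to $\Pi_Va$ yields
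$$\inf_c\max_\lambda\|\Pi_V\Phi_c(\lambda)\|=\|\Gamma_{\Pi_Va}\|. \tag{9}$$
With $V=\mathcal H$, relations (8) and (9) give the upper bound in (6). With $\dim V\le r$, they give the upper bound for the first expression in (7).

Now let $\zeta\in\mathbf S_r$, and consider the random subspaces $V_k=\operatorname{span}\{\zeta_j:j<k\}$. They increase with $k$, while their dimensions are bounded and identically distributed. Hence they almost surely all equal one subspace $V$. This subspace is determined by the observations, is shift invariant, and contains every $\zeta_j$.

Fix $\epsilon>0$ and a dense sequence $c^{(1)},c^{(2)},\dots$ of absolutely summable coefficient sequences. Define an estimate by using the first $c^{(l)}$ for which
$$\max_\lambda\|\Pi_{V_0}\Phi_{c^{(l)}}(\lambda)\|<\mu_r+\epsilon .$$
Such an $l$ exists by (9) whenever $\dim V_0\le r$. Otherwise use the estimate zero. The rule is Borel, because the Gram–Schmidt procedure computes $\Pi_{V_0}$ measurably.

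Since $V$ is shift invariant, the conditional law of $(\zeta_j)$ given $V$ is almost surely stationary. Applying (8) conditionally and taking expectations gives $\Delta\le P(\mu_r+\epsilon)^2$.

*Lower bounds.* Let $\xi_j$ be independent standard circular complex Gaussian variables. Let $\mathcal H_0$ be the dense subspace of continuous functions with compact support in $(0,T)$.

For a unit vector $v\in\mathcal H_0$, the sequence $\zeta_j=\sqrt P\,\xi_0e^{ij\lambda}v$ defines a process in $\mathbf S_1$. On this process a linear estimate has error $P|\langle v,\Phi_c(\lambda)\rangle|^2$. Taking the supremum over $v$ and $\lambda$ and using (9) proves (6).

By duality, $\mu_r$ is the supremum of $\|\Gamma^*g\|$ over unit vectors $g\in\ell_2(\mathcal H)$ whose entries span at most $r$ dimensions. By truncating $g$, approximating a basis of its span and normalizing, we may restrict to finite sequences with entries in $\mathcal H_0$. Then
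$$\zeta_j=\sqrt P\sum_pg_p\,\xi_{j-p} \tag{10}$$
defines a process in $\mathbf S_r$. The part of $A\zeta$ involving $\xi_l$, $l\ge0$, is $\sqrt P\sum_{l\ge0}(\Gamma^*g)_l\xi_l$. The remaining part and all the observations depend only on $\xi_l$, $l<0$. Thus every estimate in $\mathcal M$ has error at least $P\|\Gamma^*g\|^2$, which proves (7). ∎

The ratio $\nu^2/\mu_r^2$ is therefore both the reduction of the least favorable error on $\mathbf Y_r$ and the gain from nonlinear estimation on $\mathbf S_r$. Denote by $K(n,r)$ its supremum over nonzero functionals of horizon $n$. Taking $V=\operatorname{span}\{a_j\}$ shows that $K(n,r)=1$ for $r\ge n$. By Lemma 1,
$$K(n,r)=\sup_{w\ne0}\frac{w_0+\dots+w_{n-1}}{\mu_r^2(w)}. \tag{11}$$

**Theorem 2.** *For all $1\le r\le n$,*
$$\frac{h_n}{h_r}\le K(n,r)\le\frac{h_n}{h_r}+1+\frac4{h_r}. \tag{12}$$
*The functional of horizon $n$ given by*
$$a(t)=\frac{e^{2\pi ijt/T}}{\sqrt{(j+1)T}},\qquad jT\le t<(j+1)T,\quad 0\le j<n, \tag{13}$$
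*has $\nu^2=h_n$ and $\mu_r^2=h_r$ simultaneously for all $r\le n$.*

*Proof: Upper bound.* Normalize the weights so that $\mu_r(w)=1$. Lemma 2 with $f=\varphi_1=\mathbf 1_{[0,1]}$ and $s=1/v$ gives
$$\sum_{j+1\le v}(j+1)^2w_j\le v^2,\qquad v>0 .$$
For $1\le t\le n$ we have
$$t=t^2\Big(\frac1n+\int_t^n\frac{dv}{v^2}\Big),\qquad \frac1t=3t^2\int_t^\infty\frac{dv}{v^4}.$$
Putting $t=j+1$ and summing with the weights $w_j$, we find
$$\sum_j(j+1)w_j\le2n,\qquad \sum_j\frac{w_j}{j+1}\le3. \tag{14}$$

Next take $f(t)=e^{-t/2}$ and $\varphi_k(t)=e^{-t/2}L_{k-1}(t)$, $1\le k\le r$, where $L_k$ are the Laguerre polynomials. The standard Laguerre identities give
$$(f*\varphi_k)(t)=e^{-t/2}\big(L_{k-1}(t)-L_k(t)\big)=\frac tk\,e^{-t/2}L^{(1)}_{k-1}(t).$$
The $L_k$ are orthonormal with weight $e^{-t}$, and $\int_0^\infty te^{-t}L^{(1)}_{k-1}(t)^2dt=k$. Therefore
$$\int_0^\infty\rho(t)\,dt=2r,\qquad \int_0^\infty\rho(t)\,\frac{dt}t=h_r .$$
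Bessel's inequality also gives $\rho(t)\le\int_0^tf^2\le t$. Consequently, for every $t>0$,
$$h_r=\int_0^\infty\rho(st)\frac{ds}s\le\frac t{2n}+\int_{1/(2n)}^{6r}\rho(st)\frac{ds}s+\frac1{3t}.$$
Put $t=j+1$, multiply by $w_j$ and sum. By (14) and Lemma 2,
$$h_r\sum_jw_j\le2+\log(12nr)\le h_n+h_r+4,$$
where we used $h_k\ge\log k+\frac12$. Now apply (11).

*Lower bound.* The functional (13) is diagonal with $w_j=1/(j+1)$, so $\nu^2=h_n$. Its operator $B_x$ is $M_x$ followed by a contraction. Lemma 3 and (3) give $\mu_r^2\le h_r$. The choice $x=\delta_0$, $y_k=\delta_{k-1}$ in (5) gives equality. ∎

The interval of length about one left by (12) cannot be shortened. The next theorem shows that, for large $r$, the factor $K(n,r)$ climbs in unit steps located at the powers of $r$.

**Theorem 3.** *Let $m\ge2$ be an integer. If $n^{1/m}<2r$, then*
$$K(n,r)\le m\Big(1-\frac{n^{1/m}}{2r}\Big)^{-1}. \tag{15}$$
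*If $R$ is a positive integer with $R^{m-1}\le n$, then*
$$K(n,r)\ge m\Big(1+\sqrt{(m-1)r/R}\Big)^{-2}. \tag{16}$$
*Hence $K(n,r)\to m$ whenever $n/r^{m-1}\to\infty$ and $n/r^m\to0$. In particular, if $0<\beta<1$ and $1/\beta$ is not an integer, then*
$$\lim_{n\to\infty}K\big(n,\lfloor n^\beta\rfloor\big)=\lceil1/\beta\rceil .$$

*Proof: Upper bound.* Put $L=n^{1/m}$ and $\eta=L/r<2$. In Lemma 2 take
$$f=\mathbf 1_{[0,1]},\qquad \varphi_k=\eta^{-1/2}\mathbf 1_{[(k-1)\eta,k\eta]},\quad 1\le k\le r .$$
For $1\le t\le L$, let $\ell_k$ be the length of $[t-1,t]\cap[(k-1)\eta,k\eta]$. Then $\sum_k\ell_k=1$ and $\rho(t)=\sum_k\ell_k^2/\eta$. The difference $\ell_k-\ell_k^2/\eta$ is at most $\eta/4$, and it is nonzero for at most two indices. Thus $\rho\ge1-\eta/2$ on $[1,L]$.

Every $j+1\in[1,n]$ belongs to an interval $[L^l,L^{l+1}]$ with $0\le l<m$. Adding the inequalities of Lemma 2 for $s=L^{-l}$ gives
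$$(1-\eta/2)\sum_jw_j\le m\,\mu_r^2(w),$$
which is (15).

*Lower bound.* Take
$$w_j=\sum_{l=0}^{m-1}R^{-l}\,\mathbf 1_{\{j<R^l\}},$$
so that $\sum_jw_j=m$. Fix a unit vector $x$ and orthonormal $y_1,\dots,y_r$. The sum in (5) equals $\sum_lS_l(x)^2$, where $S_l$ is the seminorm
$$S_l(x)=\Big(R^{-l}\sum_{j<R^l}\sum_{k=1}^r|(x*y_k)_j|^2\Big)^{1/2}.$$
Bessel's inequality gives $S_l(z)\le\|z\|$ for every $z$.

Let $x^{(0)}=x_0\delta_0$, so that $S_0(x)\le\|x^{(0)}\|$. For $l\ge1$, let $x^{(l)}$ be the restriction of $x$ to $[R^{l-1},R^l)$, and let $x'$ be its restriction to $[0,R^{l-1})$. Coordinates with index at least $R^l$ do not affect $S_l$. Young's inequality gives $\|x'*y_k\|^2\le\|x'\|_{\ell_1}^2\le R^{l-1}$. Hence
$$S_l(x)\le S_l(x^{(l)})+S_l(x')\le\|x^{(l)}\|+\sqrt{r/R}.$$
The $x^{(l)}$ have disjoint supports, so Minkowski's inequality yields $\mu_r(w)\le1+\sqrt{(m-1)r/R}$. This proves (16). The limits follow on taking $R=\lfloor n^{1/(m-1)}\rfloor$. ∎

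The first step, from $1$ to $2$, occurs when $r$ is proportional to $n$. It has an explicit shape.

**Theorem 4.** *Put $\kappa(\alpha)=1+(1-\alpha)\alpha^{\alpha/(1-\alpha)}$. For $1\le r<n$ we have $K(n,r)\ge\kappa(r/n)$. If $n\to\infty$ and $r/n\to\alpha\in(0,1)$, then*
$$K(n,r)\to\kappa(\alpha).$$

*Proof.* For $0<\alpha<1$ consider the concave function
$$\psi(t)=\Big(\frac t\alpha\Big)^\alpha\Big(\frac{1-t}{1-\alpha}\Big)^{1-\alpha},\qquad 0\le t\le1 .$$
The number $q=1/\kappa(\alpha)$ satisfies $(1-q)/q=(1-\alpha)\alpha^{\alpha/(1-\alpha)}$. It follows that $\psi(q)=q$, $\alpha<q<1$ and $\psi'(q)<0$.

*Upper bound.* Take the outer function whose squared modulus is $q/\alpha$ on the arc $(0,2\pi\alpha)$ and $(1-q)/(1-\alpha)$ on the rest of the circle. Its $H^2$ norm is one, and its squared modulus at the origin is $\psi(q)=q$. Given $\epsilon\in(0,q)$, approximate it by a polynomial $x$ of norm one, of some degree $d$, such that
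$$|x_0|^2>q-\epsilon,\qquad \frac1{2\pi}\int_0^{2\pi\alpha}|x(e^{i\theta})|^2d\theta>q-\epsilon .$$

For large $n$, let $Y\subset\ell_2$ be an $r$-dimensional subspace containing $\delta_0,\dots,\delta_{d-1}$ and the orthonormal vectors
$$v_l=\big(n^{-1/2}e^{-2\pi ilp/n}\mathbf 1_{\{p<n\}}\big)_{p\ge0},\qquad 0\le l<r-d .$$
For an orthonormal basis $(y_k)$ of $Y$, the sum $\sum_k|(x*y_k)_j|^2$ is the squared norm of the functional $y\mapsto(x*y)_j$ on $Y$. If $j<d$, testing on $\delta_j$ shows that it is at least $|x_0|^2$. If $d\le j<n$, testing on the $v_l$ shows that it is at least
$$\frac1n\sum_{l<r-d}|x(e^{2\pi il/n})|^2 .$$
This Riemann sum exceeds $q-\epsilon$ for large $n$. By (5), $\mu_r^2(w)\ge(q-\epsilon)\sum_jw_j$ for all weights. Hence $\limsup K(n,r)\le1/q$.

*Lower bound.* Now let $\alpha=r/n$. Choose $\gamma\in(0,1)$ with $\gamma\psi'(q)+1-\gamma=0$, and set
$$w_j=\gamma\mathbf 1_{\{j=0\}}+\frac{1-\gamma}n,\qquad 0\le j<n .$$
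These weights sum to one.

For a unit vector $x$, let $X$ be the lower triangular $n\times n$ matrix with entries $x_{j-p}$, $j\ge p$. Then $\det X=x_0^n$ and $\|X\|_2^2\le n$. Put $t=\sigma_r(X)/n$. Apply the arithmetic–geometric mean inequality separately to the $r$ largest and the $n-r$ smallest squared singular values:
$$|x_0|^{2n}\le\Big(\frac{nt}r\Big)^r\Big(\frac{n(1-t)}{n-r}\Big)^{n-r}=\psi(t)^n .$$
The sum in (5) is therefore at most
$$\gamma|x_0|^2+(1-\gamma)t\le\gamma\psi(t)+(1-\gamma)t .$$
The last function is concave and has zero derivative at $t=q$, where it equals $q$. Hence $\mu_r^2(w)\le q$. ∎

By Theorem 2, no bound for $\nu^2/\mu_r^2$ holds uniformly over all horizons. There is, however, a sharp additive bound in terms of the remaining eigenvalues of $Q$.

**Theorem 5.** *Under conditions (1), for every $r\ge1$,*
$$0\le\nu^2-\mu_r^2\le\frac{\operatorname{Tr}Q-\nu^2}{2r-1}. \tag{17}$$
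*For each $r$ the constant $1/(2r-1)$ is the best possible, even among functionals of horizon $2r$.*

*Proof: Upper bound.* Since $\Gamma$ is compact, there is a unit vector $x$ with $\|B_x\|_2=\nu$. Write $B_x=DM_x$, where $D\delta_j=\sqrt{j+1}\,a_j$. Then $\|D\|_2^2=\operatorname{Tr}Q$.

The operator $M_x$ is injective, and it is compact by Lemma 3. Thus $M_xy_k=s_k(M_x)u_k$ for an orthonormal basis $(y_k)_{k\ge1}$ and an orthonormal system $(u_k)$. Put $d_k=\|B_xy_k\|^2$. Using Lemma 3, we get
$$\sum_kd_k=\nu^2,\qquad \sum_kk\,d_k\le\sum_k\|Du_k\|^2\le\operatorname{Tr}Q .$$
By (2) and (3), any $r$ of the numbers $d_k$ have sum at most $\mu_r^2$.

Let $\omega_k=1-(k-1)/(2r-1)$. The numbers $\omega_1,\dots,\omega_{2r}$ lie in $[0,1]$ and sum to $r$. They therefore form a convex combination of indicator vectors of $r$-element sets. For $k>2r$ we have $\omega_k<0$. Consequently,
$$\mu_r^2\ge\sum_{k\le2r}\omega_kd_k\ge\sum_{k\ge1}\omega_kd_k\ge\nu^2-\frac{\operatorname{Tr}Q-\nu^2}{2r-1}.$$

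*Lower bound.* Take the diagonal functional with $w_0=W>3r$ and $w_1=\dots=w_{2r-1}=1$. Then
$$\operatorname{Tr}Q-\nu^2=\sum_jjw_j=r(2r-1),$$
so the right side of (17) equals $r$. We show that $\nu^2-\mu_r^2\to r$ as $W\to\infty$.

Let $x$ be a unit vector and put $\epsilon=1-|x_0|^2$. By (4),
$$\|B_x\|_2^2\le\nu^2-W\epsilon,\qquad \|B_x-x_0B_{\delta_0}\|_2^2\le2r\epsilon .$$
If $\epsilon\ge r/W$, the first inequality gives $\nu^2-\sigma_r(B_x)\ge r$.

Suppose that $\epsilon<r/W$. The operator $B_{\delta_0}$ has $2r$ singular values that are at least one. Hence $\|(I-\Pi_V)B_{\delta_0}\|_2^2\ge r$ whenever $\dim V\le r$. By the triangle inequality,
$$\nu^2-\sigma_r(B_x)\ge\min_{\dim V\le r}\|(I-\Pi_V)B_x\|_2^2\ge r\Big(\sqrt{1-r/W}-\sqrt{2r/W}\Big)^2 .$$
This bound does not depend on $x$ and tends to $r$. Formula (3) completes the proof. ∎

**Remark.** All our examples are diagonal, and they remain valid under the pointwise condition $E|\zeta(t)|^2\le P/T$. Indeed, in (10) take $g_p=\chi a_p/\nu$, where $\chi\in\mathcal H_0$ and $0\le\chi\le1$. Since $|e_p|^2=1/T$, this process satisfies the pointwise condition. As $\chi\uparrow1$, its lower error bound $P\|\Gamma^*g\|^2$ tends to $P\nu^2$. So for diagonal functionals the least favorable error in the smaller class is still $P\nu^2$, while on its processes of rank at most $r$ it is at most $P\mu_r^2$. The upper bounds on the reduction are asserted only for the energy constraint.

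## 4. Conclusions

Under a bound on the mean energy per period, restricting the rank to $r\le n$ lowers the least favorable error of a functional of horizon $n$ by a factor of at most $h_n/h_r+1+4/h_r$. The single functional (13) achieves $h_n/h_r$ at every rank. For strictly periodically stationary processes of rank one, this functional has linear minimax error $Ph_n$ and unrestricted minimax error $P$.

The greatest reduction factor tends to the integer $m\ge2$ in the range $r^{m-1}\ll n\ll r^m$, and to $1+(1-\alpha)\alpha^{\alpha/(1-\alpha)}$ when $n\to\infty$ and $r/n\to\alpha\in(0,1)$. We have not determined the shapes of the later transitions, where $n$ is comparable to $r^m$ with $m\ge2$. For every functional satisfying (1), the reduction is at most $P(\operatorname{Tr}Q-\nu^2)/(2r-1)$, and this constant cannot be improved.
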